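# Wasserstein Robust Market Making with Convex Costs: A Minimax Theorem under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropy-regularized market making when $d\ge2$ scalar order flows are independent and their joint law lies in a 2-Wasserstein ball around a product law with finite variances. This uncertainty set is not convex. We determine the centres for which, at some positive radius, the minimax theorem nevertheless holds for all costs that are convex in the order flow and grow at most quadratically. They are exactly those whose marginals have a density $p$ and distribution function $F$ with $p\le F(1-F)/s$ for some $s>0$. For these centres we give an explicit small radius, independent of the cost. Below it, every nonconstant convex Lipschitz loss has a unique worst-case law, and a best-response iteration finds it at a geometric rate. For all other centres, including Gaussian and empirical ones, some convex cost has a duality gap at every radius. The same failure occurs for every centre if each flow has its own radius. Finally, when the true law satisfies the density bound with a known $s$, we construct an admissible centre from data without loss of statistical accuracy.

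## 1 Introduction

A market maker earns the spread between bid and ask quotes and carries the risk of the inventory left by unbalanced orders. Ho and Stoll [11] and Avellaneda and Stoikov [2] treat this trade-off for a known law of order arrivals. Later work allows the law to be misspecified, using relative entropy [4] or regularized optimal transport [6].

Fang and Israel [9] propose a model with two distinctive features. Quotes are randomized through an entropy term, and buy and sell flows remain independent under every law available to the adversary. They exchange the maximum over policies with the infimum over laws, which gives a Gibbs policy. For a quadratic inventory penalty they then reduce the problem to two moments of each flow. The reduced problem is convex when the radius is small relative to the empirical variances. This raises the question of whether a small radius makes independence harmless in general. The question matters because liquidation costs and multi-period continuation values are rarely quadratic, and for them no moment reduction is available.

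Ordinary Wasserstein balls are convex, and their duality and minimax theory is well developed [10, 14, 19]. Independence removes convexity, since a mixture of product laws is usually not a product. Chaouach, Oomen and Boskos [5] obtain exact duals under independence for additively or multiplicatively separable losses, and use a convex enlargement otherwise. Kharitenko et al. [12] construct relaxations for i.i.d. laws that become exact in the limit for concave losses. Saddle points have been studied for quadratic losses. Nguyen et al. [15] treat mean square estimation, Ding et al. [7] characterize when that problem has a saddle point, and Schöbi et al. [18] show that an affine–Gaussian equilibrium can fail to exist in linear-quadratic control with uncertain means. We know of no earlier minimax theorem under independence that covers general convex losses.

This paper identifies exactly when such a theorem holds. If the marginals of the centre have bounded hazard rates in both directions and the ball is small, then every mixture of product laws in the ball is dominated, in convex order, by a single product law in the same ball. Thus mixing gains the adversary nothing, whatever the convex cost. For every other centre this domination fails at every radius. The admissible centres include logistic, Laplace and finite-variance Student laws, and exclude the Gaussian.

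Some ingredients have precedents. Strong convexity of $W_2^2$ under mixing is studied in [3]; we need a one-dimensional form with the Anderson–Darling weight [1]. Geometric convergence of linearization methods over strongly convex sets goes back to [13]. Polyak's principle [16] gives hidden convexity on small Hilbert balls, with a radius that depends on the smoothness of the map. The main new step here is a weighted Schur test for the mixed derivative of an arbitrary convex function (Proposition 2), which makes the radius independent of the loss. The converse rests on a separate construction (Proposition 4).

## 2 Model Setup

In [9], a market maker with inventory $q$ quotes spreads $\epsilon=(\epsilon^+,\epsilon^-)$ around a mid-price $S$. The order flows are $\Delta N^\pm=f^\pm(\epsilon^\pm)+h^\pm(\epsilon^\pm)y^\pm$, where $f^\pm,h^\pm$ are known and $y=(y^+,y^-)$ is random. With the sign convention of that paper, the cost is
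$$
L(\epsilon,y)=\varphi(q+\Delta N^+-\Delta N^-)-(S+\epsilon^+)\Delta N^++(S-\epsilon^-)\Delta N^-, \tag{1}
$$
and the penalty $\varphi$ is quadratic. We work under the following broader assumptions, which allow several assets and other convex penalties.

- **Assumption 1 (Convex Costs).** Quotes belong to a probability space $(E,\mathfrak m)$, for example a bounded rectangle with the uniform law. The cost $L:E\times\mathbb R^d\to\mathbb R$ is measurable and convex in $y$. It satisfies $|L(\epsilon,y)|\le C(1+|y|^{a})$ for some $C$ and some $a\in[1,2]$.

- **Assumption 2 (Independent Flows).** We have $d\ge2$. The centre is $P=P_1\otimes\dots\otimes P_d$, where each $P_i$ is a law on $\mathbb R$ with finite variance.

For $\delta>0$, the uncertainty set is
$$
\mathcal U_\delta(P)=\Big\{Q=Q_1\otimes\dots\otimes Q_d:\ W_2^2(Q,P)=\sum_iW_2^2(Q_i,P_i)\le\delta^2\Big\}.
$$
This joint distance is the one used in [9] to select the radius. The optimization in [9] uses separate constraints $W_2(Q_i,P_i)\le\delta_i$. Following [5], we call the resulting set of product laws a *hyperrectangle*.

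A policy $\pi$ is a probability density with respect to $\mathfrak m$. For a fixed $\gamma>0$, its reward under $Q$ is
$$
J(\pi,Q)=-\int\pi(\epsilon)\,\mathbb E^Q[L(\epsilon,y)]\,d\mathfrak m-\gamma\int\pi\log\pi\,d\mathfrak m .
$$
By the Gibbs variational principle, the unique best policy against $Q$ and its value are
$$
\pi_Q\propto e^{-\mathbb E^Q[L(\cdot,y)]/\gamma},\qquad \Psi(Q)=\gamma\log\int e^{-\mathbb E^Q[L(\epsilon,y)]/\gamma}\,d\mathfrak m .
$$
For an uncertainty set $\mathcal U$, the question is whether
$$
\sup_\pi\inf_{Q\in\mathcal U}J(\pi,Q)=\inf_{Q\in\mathcal U}\Psi(Q). \tag{2}
$$

Write $\mu\preceq R$ if $\int\ell\,d\mu\le\int\ell\,dR$ for every convex $\ell:\mathbb R^d\to\mathbb R$. By monotone convergence, it suffices to test Lipschitz $\ell$. We call $\mathcal U$ *cx-convex* if every finite mixture $\mu$ of its elements satisfies $\mu\preceq R$ for some $R\in\mathcal U$.

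Let $X_i$ be the quantile function of $P_i$, and define
$$
s(P)=\min_i\ \operatorname*{ess\,inf}_{0<u<1}\ u(1-u)X_i'(u),\qquad \sigma(P)=\max_i\operatorname{sd}(P_i).
$$
Put $\operatorname{logit}u=\log\frac u{1-u}$. For $s>0$, the inequality $s(P)\ge s$ says that each $X_i-s\operatorname{logit}$ is nondecreasing. Equivalently, each distribution function $F_i$ makes $\operatorname{logit}F_i$ a $1/s$-Lipschitz function. In other words, $P_i$ has a density with
$$
p_i\le F_i(1-F_i)/s .
$$
Logistic and Laplace laws satisfy such a bound, as do Student laws with more than two degrees of freedom. Gaussian laws, laws with an atom, and laws supported on a half-line do not.

## 3 Main Results

For a convex Lipschitz loss $\ell$ and a product law $Q$, let $g_i^Q(y_i)$ be the integral of $\ell$ over all coordinates except the $i$th. A *best response* $\mathcal B(Q)$ is a maximizer of $\sum_i\int g_i^Q\,dR_i$ over $R\in\mathcal U_\delta(P)$. This is a convex problem in the marginals. One Lagrange multiplier splits it into $d$ one-dimensional problems.

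**Theorem 1.** *Under Assumption 2, suppose that $s=s(P)>0$ and*
$$
0<\delta\le\delta_0(P):=\frac{s^2}{2000\,d^{5/2}\,\sigma(P)} .
$$

*(a) The set $\mathcal U_\delta(P)$ is cx-convex.*

*(b) For every cost satisfying Assumption 1, equality (2) holds on $\mathcal U_\delta(P)$ and the supremum is attained. If $Q^*$ minimizes $\Psi$, then $\pi_{Q^*}$ is the unique optimal policy. A minimizer exists when $a<2$.*

*(c) For every nonconstant convex Lipschitz $\ell$, the map $Q\mapsto\int\ell\,dQ$ has a unique maximizer $Q^\ell$ on $\mathcal U_\delta(P)$ and no other local maximizer. Best responses are unique. From any $Q^0\in\mathcal U_\delta(P)$, the iterates $Q^{k+1}=\mathcal B(Q^k)$ satisfy*
$$
\sum_iW_1(Q_i^k,Q_i^\ell)\le2^{-k}s .
$$

The proof is in Appendix A. The next theorem shows that both the condition on the centre and the joint constraint are necessary.

**Theorem 2.** *Under Assumption 2, let $\mathcal U$ be either*

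*(a) the set $\mathcal U_\delta(P)$, where $s(P)=0$ and $\delta>0$ is arbitrary; or*

*(b) a hyperrectangle, with any centre $P$ and any positive radii.*

*Then $\mathcal U$ is not cx-convex. Moreover, (2) fails for a problem with finitely many quotes and convex Lipschitz costs.*

The proof is in Appendix B. Together, the theorems say that **some positive radius makes (2) valid on $\mathcal U_\delta(P)$ for all costs in Assumption 1 if and only if $s(P)>0$.** The costs in Theorem 2 are general convex functions of the flows. We do not claim that they have the form (1), and they do not contradict results for quadratic penalties.

The radius $\delta_0$ is conservative, and we do not claim that its constant or its power of $d$ is optimal. Some polynomial decay in $d$ is necessary. To see this, take identical marginals with standard deviation $\sigma$, and mix equally the translates of $P$ by $\pm\delta d^{-1/2}(1,\dots,1)$. The variance of $\sum_iy_i$ under the mixture is $d\sigma^2+d\delta^2$. Under any law in $\mathcal U_\delta(P)$ it is at most $(\sqrt d\,\sigma+\delta)^2$. Hence cx-convexity forces $\delta\le2\sigma\sqrt d/(d-1)$.

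Theorem 1 also covers the i.i.d. sets of [12], for scalar coordinates and $W_2$.

**Corollary 1.** *In Theorem 1, suppose that $P_1=\dots=P_d$. Then (a) and (b) also hold for $\{R^{\otimes d}:W_2(R,P_1)\le\delta/\sqrt d\}$.*

Because the radius does not depend on the cost, the theorem can be applied to value functions that are not known in advance. Take $d=2$, fix $S$, and let $\varphi_1,\dots,\varphi_T$ be convex Lipschitz penalties. Set $V_T=0$. Define $V_t(q)$ as the left side of (2) on $\mathcal U_\delta(P)$ for the cost (1) with $\varphi=\varphi_{t+1}-V_{t+1}$. In this recursion the adversary may choose a new law at each time and state.

**Corollary 2.** *Let $P,\delta$ be as in Theorem 1, and let $\mathfrak m$ be uniform on a compact rectangle. Suppose that $f^\pm,h^\pm$ are affine and that $\mathbb E^Q[\Delta N^\pm]$ is nonincreasing in $\epsilon^\pm$ for every $Q\in\mathcal U_\delta(P)$. Then, for every horizon $T$, each $V_t$ is concave and Lipschitz. At every time and state, the optimal policy is the Gibbs policy of a single product law in $\mathcal U_\delta(P)$.*

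Both corollaries are proved in Appendix C.

## 4 Choosing the Centre and the Radius

Theorem 2 rules out the product $\widehat P$ of the empirical marginals as a centre. An isotonic regression repairs this. Given $s_0>0$, project each marginal quantile function of $\widehat P$ in $L^2(0,1)$ onto the closed convex set
$$
\mathcal C=\{X:\ X-s_0\operatorname{logit}\ \text{is nondecreasing}\}.
$$
Let $\widetilde P$ be the product law with the projected quantile functions.

**Theorem 3.** *Let $P^0$ and $\widehat P$ satisfy Assumption 2, with $s(P^0)\ge s_0>0$. Put $e=W_2(\widehat P,P^0)$ and let $\delta>0$.*

*(a) If $e\le\delta\le s_0^2/(4000\,d^{5/2}\sigma(P^0))$, then $P^0\in\mathcal U_\delta(\widetilde P)$, and Theorem 1 applies to $\mathcal U_\delta(\widetilde P)$.*

*(b) If $\delta+e\le\delta_0(P^0)$, then for every cost satisfying Assumption 1,*
$$
\inf_{\mathcal U_{\delta+2e}(\widehat P)}\Psi\ \le\ \sup_\pi\inf_{\mathcal U_\delta(\widehat P)}J\ \le\ \inf_{\mathcal U_\delta(\widehat P)}\Psi .
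$$

The proof is in Appendix C. For i.i.d. samples from a true law $P^0$, the error $e$ tends to zero almost surely, so its quantiles tend to zero. By (a), any confidence radius for $e$ that tends to zero gives, for large samples, both the same coverage and exact duality. This construction needs a known lower bound $s_0$.

Part (b) also limits the failure at a standard Gaussian centre. If $X$ is the normal quantile function, define $X^0(1/2)=0$ and $(X^0)'=\max\{X',s_0/(u(1-u))\}$. Since $u(1-u)X'\ge c/(1+|X|)$, the two functions agree where $|X|\le c/s_0-1$. Elsewhere they differ by at most $s_0|\operatorname{logit}u|$. Taking $s_0=C_d\sqrt\delta$ gives (b) with $e\le\exp(-c_d/\delta)$ for small $\delta$. Thus the Gaussian duality gap is absorbed by an exponentially small increase of the radius.

## Appendix A. Proof of Theorem 1

We show that the transport cost is strongly convex under mixing, and that the interaction between coordinates is weaker than this convexity. Best response is then a contraction, and uniqueness of worst-case laws yields domination.

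Write $\mathcal U=\mathcal U_\delta(P)$, $\sigma=\sigma(P)$ and $\mathsf H=L^2(0,1)$. A law $R$ on $\mathbb R$ has distribution function $F_R$ and quantile function $Y_R$. We use three standard facts:

- $W_2(R,R')=\|Y_R-Y_{R'}\|$.
- $W_2^2$ is convex under mixing. In particular, $\bigotimes_i((1-t)Q_i+tQ_i')\in\mathcal U$ whenever $Q,Q'\in\mathcal U$.
- $\mathcal U$ and all hyperrectangles are compact in $W_a$ for $1\le a<2$.

Since $\operatorname{Cov}(X_i,\operatorname{logit})\ge s\operatorname{Var}(\operatorname{logit})$ and $\operatorname{Var}(\operatorname{logit})>1$, we have $s\le\sigma$. Hence $\delta\le\sigma/(2000\,d^{5/2})$. Every marginal of a law in $\mathcal U$ has standard deviation at most $\sigma+\delta$.

### A.1 Step 1: Strong Convexity under Mixing

Let $v\in\mathsf H$ have mean zero, and let $k$ be nondecreasing, Lipschitz and $C^1$. Fubini's theorem and the equivalence $y<Y_R(u)\iff F_R(y)<u$ give Hoeffding's covariance identity
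$$
\langle v,k(Y_R)\rangle=\int_{\mathbb R}k'(y)\int_{F_R(y)}^1v(u)\,du\,dy. \tag{3}
$$

For laws $R,R'$ with finite variance, let $\bar R=(R+R')/2$ and $\bar F=F_{\bar R}$. With the convention $0/0=0$, set
$$
\mathsf D(R,R')^2=\int\frac{(F_R-F_{R'})^2}{\bar F(1-\bar F)}\,dy .
$$
For product laws, $\mathsf D^2$ denotes the sum over coordinates. We have
$$
\mathsf D(R,R')^2\le4W_1(R,R'),\qquad W_1(R,R')^2\le\frac{\operatorname{sd}(\bar R)}{\sqrt3}\,\mathsf D(R,R')^2. \tag{4}
$$
The first bound follows from $|F_R-F_{R'}|\le4\bar F(1-\bar F)$. The second follows from Cauchy–Schwarz and (3) with $v=2u-1$ and $k(y)=y$.

**Proposition 1.** *For each $i$,*
$$
W_2^2(\bar R,P_i)\le\tfrac12W_2^2(R,P_i)+\tfrac12W_2^2(R',P_i)-\tfrac s4\,\mathsf D(R,R')^2 .
$$

*Proof.* The function $\widetilde X=X_i-s\operatorname{logit}$ is nondecreasing, so it is the quantile function of a law $N$. Let $H(x)=-x\log x-(1-x)\log(1-x)$. Since $\int_x^1\operatorname{logit}=H(x)$, identity (3) gives
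$$
W_2^2(R,P_i)=W_2^2(R,N)-2s\int H(F_R)\,dy+\text{const}.
$$
The first term is convex in $R$. For the second, $-H''(x)=1/(x(1-x))$ is convex, so Jensen's inequality gives, for $b\ge0$,
$$
H(m)-\frac{H(m+b)+H(m-b)}2=\frac12\int_{-b}^b(b-|x|)\big(-H''(m+x)\big)dx\ge\frac{b^2}{2m(1-m)} .
$$
Take $m=\bar F$ and $b=|F_R-F_{R'}|/2$, and integrate. ∎

### A.2 Step 2: The Interaction of Two Coordinates

For a convex Lipschitz $h$ on $\mathbb R^n$ and $Z\in\mathsf H^n$, write
$$
\mathcal L_h(Z)=\int_{(0,1)^n}h(Z_1(u_1),\dots,Z_n(u_n))\,du .
$$
This is a convex function of $Z$.

**Proposition 2.** *Let $h$ be convex and Lipschitz on $\mathbb R^2$. For $j=1,2$, let $Y_j$ be the quantile function of $\bar R_j=(R_j+R_j')/2$, and assume $\operatorname{sd}(\bar R_j)\le\varsigma$. Suppose that $0<r\le\varsigma/16$ and that, for all $V\in\mathsf H$,*
$$
\max\{\mathcal L_h(Y_1+V,Y_2),\ \mathcal L_h(Y_1,Y_2+V)\}\le\mathcal L_h(Y)+\tfrac12(\|V\|+r)^2. \tag{5}
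$$
*Then*
$$
\Big|\int h\,d\big[(R_1-R_1')\otimes(R_2-R_2')\big]\Big|\le4\sqrt{r\varsigma}\ \mathsf D(R_1,R_1')\,\mathsf D(R_2,R_2').
$$

*Proof.* Put $\bar m=2r+2\sqrt{r\varsigma}$. We prove the bound with constant $\frac85\bar m$ for every $r>0$. This constant is at most $4\sqrt{r\varsigma}$ when $r\le\varsigma/16$.

A mollification of $h$ within uniform distance $\varepsilon$ satisfies (5) with $\sqrt{r^2+4\varepsilon}$ in place of $r$. We may therefore assume that $h$ is smooth, with bounded first and second derivatives. Subscripts on $h$ denote derivatives.

*An envelope for the transverse gradient.* Let $\bar y=\int_0^1Y_2$, and define
$$
g(y)=\int_0^1h(Y_1(u),y)\,du,\qquad k(y)=\mathcal L_h(Y)-g(y)+g'(y)(y-\bar y).
$$
Since $k'=g''(y)(y-\bar y)$, the function $k$ is nonincreasing to the left of $\bar y$ and nondecreasing to its right. Jensen's inequality gives $k(\bar y)\ge0$.

Convexity and (5) with $\|V\|=r$ give $\|g'(Y_2)\|\le2r$. Therefore
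$$
\int_0^1k(Y_2)=\langle g'(Y_2),Y_2-\bar y\rangle\le2r\varsigma .
$$
Now integrate the tangent-plane inequality for $h$ at $(Y_1(u),y)$, and then use Jensen's inequality in the second coordinate:
$$
g(y)+\langle h_1(Y_1,y),V\rangle+g'(y)(\bar y-y)\le\mathcal L_h(Y_1+V,\bar y)\le\mathcal L_h(Y_1+V,Y_2).
$$
By (5), $\langle h_1(Y_1,y),V\rangle\le k(y)+\frac12(\|V\|+r)^2$. Maximizing over $\|V\|=\sqrt{r^2+2k(y)}$ gives
$$
\|h_1(Y_1,y)\|\le m_2(y):=2r+\sqrt{2k(y)},\qquad\|m_2(Y_2)\|\le\bar m. \tag{6}
$$

*A weight adapted to the envelope.* Let $\widetilde m$ equal $-m_2$ on $(-\infty,\bar y)$ and $m_2$ on $[\bar y,\infty)$. It is nondecreasing. With $F_j=F_{\bar R_j}$, define
$$
v_2(u)=\widetilde m(Y_2(u))-\int_0^1\widetilde m(Y_2)+\bar m(2u-1),\qquad\omega_2(y)=\int_{F_2(y)}^1v_2 .
$$
The function $v_2$ is nondecreasing with mean zero, so $\omega_2\ge0$. Also $\|v_2\|\le(1+3^{-1/2})\bar m\le\frac85\bar m$.

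Where $0<F_2(y)<1$, the ratio $\omega_2/(F_2(1-F_2))$ is the average of $v_2$ over $(F_2(y),1)$ minus its average over $(0,F_2(y))$. The term $\bar m(2u-1)$ contributes exactly $\bar m$ to this difference. Both $\widetilde m(y)$ and $\int\widetilde m(Y_2)$ lie between the two averages of $\widetilde m(Y_2)$, so that term contributes at least $m_2(y)-\bar m$. Hence
$$
\omega_2\ge m_2F_2(1-F_2). \tag{7}
$$
Define $m_1,v_1,\omega_1$ by exchanging the coordinates.

*The Schur test.* By (3), (6) and (7), wherever $0<F_2(y_2)<1$,
$$
\int h_{11}(y_1,y_2)\,\omega_1(y_1)\,dy_1=\langle v_1,h_1(Y_1,y_2)\rangle\le\frac85\,\bar m\,\frac{\omega_2(y_2)}{F_2(y_2)(1-F_2(y_2))}.
$$
The symmetric bound holds for $h_{22}$.

Put $a_j=F_{R_j}-F_{R_j'}$. This function is integrable and vanishes where $F_j\in\{0,1\}$. After two integrations by parts, the quantity to be estimated is $\iint h_{12}a_1a_2$. Convexity gives $h_{12}^2\le h_{11}h_{22}$. Cauchy–Schwarz on the set $\{0<F_1<1\}\times\{0<F_2<1\}$ therefore gives
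$$
\Big|\iint h_{12}a_1a_2\Big|\le\Big(\iint h_{11}\frac{\omega_1a_2^2}{\omega_2}\Big)^{1/2}\Big(\iint h_{22}\frac{\omega_2a_1^2}{\omega_1}\Big)^{1/2}\le\frac85\,\bar m\,\mathsf D(R_1,R_1')\,\mathsf D(R_2,R_2').\qquad∎
$$

### A.3 Step 3: The Multiplier Controls the Loss

Fix a nonconstant convex Lipschitz $\ell$. Write $g^Q[R]=\sum_i\int g_i^Q\,dR_i$ and $Y_Q=(Y_{Q_i})_i$. For $V\in\mathsf H^d$, put $|V|_1=\sum_i\|V_i\|$.

**Proposition 3.** *Let $Q\in\mathcal U$ and let $R$ be a best response to $Q$. There is $\lambda>0$ such that*
$$
g^Q[R]-g^Q[R']\ge\frac{\lambda s}4\,\mathsf D(R,R')^2\qquad(R'\in\mathcal U), \tag{8}
$$
$$
\mathcal L_\ell(Y_Q+V)-\mathcal L_\ell(Y_Q)\le\frac\lambda2\big(|V|_1+2\delta\big)^2\qquad(V\in\mathsf H^d). \tag{9}
$$

*Proof.* The best-response problem is convex in the marginals, and $P$ is strictly feasible. Hence there is $\lambda\ge0$ such that $R$ maximizes $g^Q[\cdot]-\frac\lambda2W_2^2(\cdot,P)$ over all product laws with finite variances, and $\lambda(\delta^2-W_2^2(R,P))=0$.

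If $\lambda=0$, every $g_i^Q$ is bounded above. By Jensen's inequality, $\ell$ is then bounded above on the coordinate lines through the mean of $Q$, and hence on their convex hull $\mathbb R^d$. This makes $\ell$ constant. So $\lambda>0$ and $W_2(R,P)=\delta$.

Comparing $R$ with $\bar R=\bigotimes_i(R_i+R_i')/2$ and using Proposition 1, we get
$$
\tfrac12\big(g^Q[R]-g^Q[R']\big)\ge\tfrac\lambda2\big(\delta^2-W_2^2(\bar R,P)\big)\ge\tfrac{\lambda s}8\,\mathsf D(R,R')^2 .
$$
This proves (8).

Let $\mathcal G_i(Z)=\int_0^1g_i^Q(Z)$ and $B=Y_{R_i}-X_i$. The law of any $Z\in\mathsf H$ is within distance $\|Z-X_i\|$ of $P_i$. Maximality of $R$ therefore gives the upper bound in
$$
\lambda\langle B,W\rangle\le\mathcal G_i(Y_{R_i}+W)-\mathcal G_i(Y_{R_i})\le\lambda\langle B,W\rangle+\tfrac\lambda2\|W\|^2\qquad(W\in\mathsf H).
$$
The lower bound follows from convexity, by applying the upper bound to $-tW$ and letting $t\downarrow0$.

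Take $W=Y_{Q_i}-Y_{R_i}$, so that $\|W\|\le2\delta$ and $\|B+W\|\le\delta$. For any $U\in\mathsf H$,
$$
\mathcal G_i(Y_{Q_i}+U)-\mathcal G_i(Y_{Q_i})\le\lambda\langle B+W,U\rangle+\tfrac\lambda2\big(\|W\|^2+\|U\|^2\big)\le\tfrac\lambda2(\|U\|+2\delta)^2 .
$$
This is (9) when $V$ has only one nonzero coordinate. A general $V\ne0$ is a convex combination, with weights $\|V_i\|/|V|_1$, of such vectors of norm $|V|_1$. Convexity of $\mathcal L_\ell$ completes the proof. ∎

### A.4 Step 4: Contraction and Proof of (c)

Best responses exist by compactness and are unique by (8). Let $R=\mathcal B(Q)$ and $R'=\mathcal B(Q')$ have multipliers $\lambda$ and $\lambda'$. By symmetry, assume $\lambda\le\lambda'$.

Put $Q_k^t=tQ_k+(1-t)Q_k'$. Let $h_t^{ij}(y_i,y_j)$ be the integral of $\ell$ against $\bigotimes_{k\ne i,j}Q_k^t$. Adding the two instances of (8), and differentiating along $Q^t$, gives
$$
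\frac{\lambda s}2\,\mathsf D(R,R')^2\le\sum_i\int(g_i^Q-g_i^{Q'})\,d(R_i-R_i')=\int_0^1\sum_{i\ne j}\int h_t^{ij}\,d\big[(R_i-R_i')\otimes(Q_j-Q_j')\big]\,dt. \tag{10}
$$

Fix $i,j,t$. Let $Y\in\mathsf H^d$ consist of the quantile functions of $(R_i+R_i')/2$, of $(Q_j+Q_j')/2$, and of $Q_k^t$ for $k\ne i,j$. Then $\|Y_i-Y_{Q_i}\|\le2\delta$, and $\|Y_k-Y_{Q_k}\|\le W_2(Q_k,Q_k')$ for $k\ne i$. Consequently
$$
b:=|Y-Y_Q|_1+2\delta\le2\delta\big(2+\sqrt{d-1}\big)\le2\sqrt{5d}\,\delta .
$$
Convexity and (9) give
$$
\mathcal L_\ell(Y_Q)-\mathcal L_\ell(Y)\le\mathcal L_\ell(2Y_Q-Y)-\mathcal L_\ell(Y_Q)\le\tfrac\lambda2b^2 .
$$
Using (9) once more, with $r=7\sqrt d\,\delta\ge\sqrt2\,b$, we obtain
$$
\mathcal L_\ell(Y+V)-\mathcal L_\ell(Y)\le\tfrac\lambda2\big[(|V|_1+b)^2+b^2\big]\le\tfrac\lambda2(|V|_1+r)^2 .
$$

Thus Proposition 2 applies to $h_t^{ij}/\lambda$ with $\varsigma=\sigma+\delta$. The right side of (10) is at most $4\lambda d\sqrt{r\varsigma}\,\mathsf D(R,R')\,\mathsf D(Q,Q')$. Since
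$$
\Big(\frac{8d\sqrt{r\varsigma}}s\Big)^2\le\frac{448}{2000}\cdot\frac{\sigma+\delta}\sigma<\frac14,
$$
we conclude that
$$
\mathsf D(\mathcal B(Q),\mathcal B(Q'))\le\tfrac12\,\mathsf D(Q,Q'). \tag{11}
$$

A maximizer $Q^\ell$ exists by compactness. Every local maximizer $Q$ is a fixed point of $\mathcal B$, as we see by differentiating along $\bigotimes_i((1-t)Q_i+tR_i)$ at $t=0$. By (11), there is only one fixed point. Finally, (4) gives $\mathsf D(Q^0,Q^\ell)^2\le8\sqrt d\,\delta$ and
$$
\sum_iW_1(Q_i^k,Q_i^\ell)\le\sqrt{d\sigma}\,\mathsf D(Q^k,Q^\ell)\le2^{-k}\sqrt{8d^{3/2}\sigma\delta}\le2^{-k}s .\qquad∎
$$

### A.5 Step 5: Proof of (a) and (b)

Let $\mu$ be a finite mixture of laws in $\mathcal U$. Take convex Lipschitz functions $\ell_1,\dots,\ell_n$, and first suppose that no convex combination of them is constant. Put $z_j(R)=\int\ell_j\,d(R-\mu)$. On the simplex, define
$$
\Phi(\theta)=\max_{R\in\mathcal U}\theta\cdot z(R).
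$$
This function is continuous, and it is nonnegative because $\mu$ is a mixture. Let $\theta^*$ minimize it. By (c), the maximum defining $\Phi(\theta^*)$ is attained at a unique $R^*$.

We use the argument of Danskin's theorem. Fix $j$, let $\theta^t=(1-t)\theta^*+t\mathbf e_j$, and let $R^t$ attain $\Phi(\theta^t)$. Then
$$
\Phi(\theta^*)\le\Phi(\theta^t)\le(1-t)\Phi(\theta^*)+tz_j(R^t),
$$
so $z_j(R^t)\ge0$ for $t>0$. Every limit point of $R^t$ as $t\downarrow0$ attains $\Phi(\theta^*)$ and hence equals $R^*$. Thus $z_j(R^*)\ge0$ for all $j$.

For an arbitrary finite family, apply this to $\ell_j+\varepsilon|y|$ and let $\varepsilon\downarrow0$, using compactness. The compact sets $\{R\in\mathcal U:\int\ell\,dR\ge\int\ell\,d\mu\}$, indexed by convex Lipschitz $\ell$, therefore have the finite intersection property. Any common point dominates $\mu$. This proves (a).

For (b), we use Fan's theorem [8] in the following form. Let $K$ be a compact convex subset of a Hausdorff topological vector space and let $C$ be convex. If a real function on $K\times C$ is concave and upper semicontinuous in its first variable and convex in its second, then $\max_K\inf_C=\inf_C\max_K$.

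By Assumption 1, $|\mathbb E^\mu L(\epsilon,y)|\le C_0$ uniformly over $\epsilon$ and $\mu\in\operatorname{conv}\mathcal U$. Policies with $\gamma\int\pi\log\pi>2C_0$ are always worse than $\pi\equiv1$. The remaining policies form a weakly compact convex subset of $L^1(\mathfrak m)$, on which $J(\cdot,\mu)$ is concave and weakly upper semicontinuous. Since $J$ is affine in $\mu$,
$$
\max_\pi\inf_{\mathcal U}J=\max_\pi\inf_{\operatorname{conv}\mathcal U}J=\inf_{\operatorname{conv}\mathcal U}\Psi .
$$
If $\mu\preceq R$, then $\Psi(R)\le\Psi(\mu)$. By (a), the last infimum equals $\inf_{\mathcal U}\Psi$, which proves (2).

If $Q^*$ minimizes $\Psi$, every optimal policy satisfies $J(\pi,Q^*)\ge\Psi(Q^*)$ and so equals $\pi_{Q^*}$. When $a<2$, the function $\Psi$ is continuous on the $W_a$-compact set $\mathcal U$, so a minimizer exists. ∎

## Appendix B. Proof of Theorem 2

We open a gap in a marginal and leave a very small mass inside it. Rearranging that mass is cheap in transport cost. A suitable convex loss can nevertheless detect whether the rearrangement is correlated with a second coordinate. By translation, we assume that all $P_i$ have mean zero.

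### B.1 Step 1: A Perturbation of One Marginal

**Proposition 4.** *Let $P_1$ have mean zero, finite variance and quantile function $X$, and let $\rho>0$. Fix a point $u_0\in(0,1)$ at which $X$ has a finite derivative $x'$, and a positive multiple $N$ of $3$. Put*
$$
G=\frac{\rho}{3\sqrt{u_0(1-u_0)}},\qquad w=\frac GN .
$$
*For all small $t>0$ there are a law $M$, a signed measure $\nu$ and an open interval $I$ of length $G$ with the following properties. The constant $C$ depends only on $P_1$ and $\rho$, and limits refer to $t\downarrow0$.*

*(i) Both $M\pm\nu$ are laws within $W_2$-distance $\rho$ of $P_1$. The interval $I$ stays in a bounded set, and $M(I)\to0$.*

*(ii) The slack $\Delta=\rho^2-W_2^2(M,P_1)$ satisfies $0\le\Delta\le Ct^2x'/(Gw^2)+o(t^2)$.*

*(iii) Every $R\succeq M$ with finite variance satisfies*
$$
0\le\int y^2\,d(R-M)\le C\big(W_2^2(R,P_1)-W_2^2(M,P_1)\big).
$$

*(iv) Each of the three thirds of $I$ supports a smooth function $b$ with $|b|\le w^2$, $|b'|\le w$, $|b''|\le1$ and $\int b\,d\nu=t+o(t)$.*

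*Proof.* Fix a nonzero smooth $1$-periodic function $\chi$ that vanishes near the integers and whose first three derivatives are bounded by $1$. Set
$$
c_\chi=\int_0^1(\chi'')^2,\qquad A(v)=\frac{\chi''(Nv)}N\,\mathbf 1_{[0,1]}(v),\qquad\tau=\frac{3t}{c_\chi w^2},\qquad\kappa=\frac{\rho}{3(1+\|X\|)} .
$$
Then $|A'|\le1$, the function $A$ is orthogonal to affine functions, and $\int A^2=c_\chi/N^2$.

Let $\operatorname{clip}(v)=\min\{1,\max\{0,v\}\}$. For $\beta\in[0,2\rho]$, define the nondecreasing function
$$
T(u)=(1+\kappa)X(u)+G\Big(\operatorname{clip}\Big(\frac{u-u_0}\tau\Big)-1+u_0\Big)+\beta .
$$
Let $M$ and $\nu$ be the images under $T$ of $du$ and of $A'((u-u_0)/\tau)\,du$. Both $M\pm\nu$ are probability laws. Put $y_0=T(u_0)$ and $I=(y_0,y_0+G)$. Then $I$ stays bounded and $M(I)\le\tau$.

The map $\Theta_\pm(u)=u\pm\tau A((u-u_0)/\tau)$ sends the density $1\pm A'((u-u_0)/\tau)$ to the uniform law. Under this density, $(T,X\circ\Theta_\pm)$ therefore couples $M\pm\nu$ with $P_1$.

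Write $u=u_0+\tau v$ with $0\le v\le1$, and let $\alpha(v)=y_0-X(u_0)+(G+\kappa\tau x')v$. Differentiability at $u_0$ gives, uniformly in $v$ and $\beta$,
$$
T-X=\alpha+o(\tau),\qquad T-X\circ\Theta_\pm=\alpha\mp\tau x'A+o(\tau).
$$
Since $\alpha$ is affine, $\int\alpha A=\int\alpha^2A'=0$. Hence
$$
\begin{aligned}
W_2^2(M\pm\nu,P_1)-W_2^2(M,P_1)&\le\tau\int_0^1\big[(1\pm A')(\alpha\mp\tau x'A)^2-\alpha^2\big]dv+o(\tau^2)\\
&=-2\tau^2x'\int_0^1\alpha AA'\,dv+o(\tau^2)\\
&=\tau^2x'Gc_\chi/N^2+o(\tau^2).
\end{aligned}\tag{12}
$$

At $\beta=0$ we have $\|T-X\|\le2\rho/3+o(1)$. For small $\tau$, the continuous function $\beta\mapsto\max_\pm W_2(M\pm\nu,P_1)$ is therefore below $\rho$ at $\beta=0$, by (12). It is at least $W_2(M,P_1)$ by convexity, so it exceeds $\rho$ at $\beta=2\rho$. Choose $\beta$ at which it equals $\rho$. This gives (i), and (12) gives (ii).

For (iii), let $Z=Y_R$ and $e=\|Z\|^2-\|T\|^2\ge0$. Convex order implies $\int_c^1(Z-T)\ge0$ for every $c\in[0,1]$, with equality at $c=0$. The function $T-(1+\kappa)X$ is a constant plus a positive mixture of indicators $\mathbf 1_{(c,1)}$. Thus
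$$
(1+\kappa)\langle Z-T,X\rangle\le\langle Z-T,T\rangle\le e/2,
$$
and so
$$
\|Z-X\|^2-\|T-X\|^2=e-2\langle Z-T,X\rangle\ge\frac{\kappa}{1+\kappa}\,e .
$$

For (iv), set $b(y)=-w^2\chi'((y-y_0)/w)$ on the chosen third and $b=0$ elsewhere. The three bounds are immediate. Since $T(u_0+\tau v)=y_0+Gv+O(\tau)$,
$$
\int b\,d\nu=-\frac{\tau w^2}3\int_0^1\chi'\chi'''+o(\tau)=t+o(t).\qquad∎
$$

### B.2 Step 2: What Domination Would Imply

Suppose that $\mathcal U$ is cx-convex. Apply Proposition 4 to coordinates $i=1,2$, with $\rho=\delta/\sqrt2$ in case (a) and $\rho=\delta_i$ in case (b). Denote the resulting objects by $t_i,M_i,\nu_i,b_i,\Delta_i$.

For coordinate 2, fix any point of differentiability and take $N=3$. Then $b_2$ and its first two derivatives are uniformly bounded, its support lies in a fixed interval $[-K,K]$, and $\Delta_2\le Ct_2^2$. From now on $u_0,x',G,N,w,I$ refer to coordinate 1.

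We will use a small parameter $\eta\in(0,1)$. The positive constants $C$ and $\theta$ are independent of $\eta,t_1,t_2$. We let $t_1,t_2$ tend to zero after all other choices have been made.

In each case we construct a convex function $h=h_0+\theta\,b_1\otimes b_2$ of quadratic growth, whose convexity does not depend on the sign of $b_2$. Replacing $(\nu_2,b_2)$ by $(-\nu_2,-b_2)$ if necessary, we may assume that $\int h_0\,d(\nu_1\otimes\nu_2)\ge0$. Consider
$$
\mu=\tfrac12\sum_\pm(M_1\pm\nu_1)\otimes(M_2\pm\nu_2)=M_1\otimes M_2+\nu_1\otimes\nu_2 .
$$
By cx-convexity, some $R\in\mathcal U$ dominates $\mu\otimes P_3\otimes\dots\otimes P_d$. Testing with $h$ gives, for small $t_1,t_2$,
$$
\tfrac12\theta\,t_1t_2\le\int h\,d(R_1\otimes R_2-M_1\otimes M_2). \tag{13}
$$

Also $R_i\succeq M_i$. Put $e_i=\int y^2\,d(R_i-M_i)\ge0$. By Proposition 4(iii),
$$
e_1+e_2\le C(\Delta_1+\Delta_2)\ \text{ in case (a)},\qquad e_i\le C\Delta_i\ \text{ in case (b)}. \tag{14}
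$$
If $k''$ is bounded, both functions $\frac12\|k''\|_\infty y^2\pm k$ are convex. Thus $|\int k\,d(R_i-M_i)|\le\frac12\|k''\|_\infty e_i$. For a product of two such functions, this gives
$$
\Big|\int k_1\otimes k_2\,d(R_1\otimes R_2-M_1\otimes M_2)\Big|\le\frac{e_1}2\|k_1''\|_\infty\Big|\int k_2\,dR_2\Big|+\frac{e_2}2\|k_2''\|_\infty\Big|\int k_1\,dM_1\Big|. \tag{15}
$$

### B.3 Step 3: Centres with $s(P)=0$

After relabelling the coordinates, we can choose $u_0$ with $u_0(1-u_0)x'\le\eta^2$. Then $x'/G^2\le C\eta^2$. Take $N=3\lceil\sqrt G\rceil$. Since $G\ge2\rho/3$, we have $G/C\le w^2\le G/9$. Proposition 4(ii) now gives $\Delta_1\le C\eta^2t_1^2$ for small $t_1$.

On one of the outer thirds of $I$ we have $|y_1|\ge G/6$. Choose $b_1$ there. With $\zeta(y)=\sqrt{1+y^2}$, let
$$
h_0(y)=y_1^2+y_2^2+\zeta(y_1)\zeta(y_2).
$$
Since $|\zeta'|\le1$, its Hessian is at least $\operatorname{diag}(1,\,1+\zeta(y_1)\zeta''(y_2))$. On the support of $b_1\otimes b_2$, it is therefore at least $\operatorname{diag}(1,G/C)$. The $(1,1)$, $(1,2)$ and $(2,2)$ entries of the Hessian of $b_1\otimes b_2$ are bounded by $C$, $C\sqrt G$ and $CG$. Thus $h$ is convex for some $\theta>0$ independent of $\eta$.

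We have $|b_1|\le\zeta$, and the integrals of $\zeta$ under $M_i$ and $R_i$ are bounded by $C$. Equations (13)–(15) give
$$
\tfrac12\theta\,t_1t_2\le C(e_1+e_2)\le C(\eta^2t_1^2+t_2^2).
$$
Taking $t_2=\eta t_1$ yields $\theta\le C\eta$. This is false for small $\eta$.

### B.4 Step 4: Separate Radii

Now fix any point of differentiability $u_0$, so that $G$ is fixed. Choose $b_1$ on the middle third of $I$. Let $\psi$ be a translate of a fixed smooth function with values in $[0,1]$, supported in $I$ and equal to $1$ on that third.

Choose $z\in C_c^\infty(\mathbb R)$ with $z''\ge1$ on $[-K,K]$ and $z''\ge-\eta^2$ everywhere. To obtain it, take $z''$ even with integral zero, and spread its negative part over long intervals. Put
$$
h_0(y)=y_1^2+w^2\big(\psi(y_1)z(y_2)+\eta^2y_2^2\big).
$$
With $\Lambda=\operatorname{diag}(1,1/w)$, we have, uniformly in $y$,
$$
\Lambda(\nabla^2h_0)\Lambda=\operatorname{diag}\big(2,\ \psi z''+2\eta^2\big)+O_\eta(w).
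$$
Take $N$ so large that this matrix is positive semidefinite everywhere, that it is at least $\frac12\mathrm{Id}$ on the support of $b_1\otimes b_2$, and that $w^2\|\psi''\|_\infty\|z\|_\infty\le1$. The matrix $\Lambda\nabla^2(b_1\otimes b_2)\Lambda$ is bounded by $C$. So $h$ is again convex for some $\theta>0$ independent of $\eta$.

Since $M_1(I)\to0$, the integrals of $\psi$ and $b_1$ under $M_1$ tend to zero. Equations (13)–(15) and Proposition 4(ii) give, for small $t_1,t_2$,
$$
\tfrac12\theta\,t_1t_2\le Ce_1+\big(w^2\eta^2+o(1)\big)e_2\le C\Big(\frac{t_1^2}{w^2}+w^2\eta^2t_2^2\Big).
$$
Taking $t_1=\eta w^2t_2$ yields $\theta\le C\eta$, which is false for small $\eta$. Hence $\mathcal U$ is not cx-convex in either case.

### B.5 Step 5: The Duality Gap

Let $\mu$ be a finite mixture that no element of $\mathcal U$ dominates. For each $R\in\mathcal U$ there is a convex Lipschitz $\ell$ with $\int\ell\,dR<\int\ell\,d\mu=0$. By compactness and rescaling, there are finitely many such functions $\ell_1,\dots,\ell_n$ with
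$$
\min_j\int\ell_j\,dR\le-1-\gamma\log n\qquad\text{for all }R\in\mathcal U .
$$
Take $E=\{1,\dots,n\}$ with the uniform law and $L(j,\cdot)=\ell_j$. Then $\Psi\ge1$ on $\mathcal U$. On the other hand, $\inf_{\mathcal U}J(\pi,\cdot)\le J(\pi,\mu)\le0$ for every $\pi$. So (2) fails. ∎

## Appendix C. Proofs of the Corollaries and Theorem 3

*Proof of Corollary 1.* The i.i.d. laws form a closed subset of $\mathcal U_\delta(P)$. Repeat Section A.5 using only test functions that are invariant under permutations of the coordinates. The unique maximizer $R^*$ is then invariant too, so it is i.i.d. We obtain an i.i.d. law that dominates a given mixture on all symmetric convex functions. Both laws are exchangeable, so symmetrization extends the domination to all convex functions. The proof of (b) is unchanged. ∎

*Proof of Corollary 2.* Suppose that $V_{t+1}$ is concave and Lipschitz. Then the cost satisfies Assumption 1 with $a=1$. Theorem 1(b) gives the Gibbs policy and the formula
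$$
V_t(q)=\min_{Q\in\mathcal U_\delta(P)}\gamma\log\int_Ee^{-\mathbb E^Q[L]/\gamma}\,d\mathfrak m .
$$
For fixed $Q$, the expected cost is jointly convex in $(q,\epsilon)$. Indeed, the penalty is a convex function of an affine expression. The expected cash terms are separable in $\epsilon^\pm$, with second derivatives $-2\,\partial_{\epsilon^\pm}\mathbb E^Q[\Delta N^\pm]\ge0$.

Prékopa's theorem [17] states that integrating a log-concave function over some of its variables preserves log-concavity. Each function under the minimum is therefore concave in $q$. Each is also Lipschitz, with the constant of $\varphi_{t+1}-V_{t+1}$. The minimum has both properties, which completes the induction. ∎

*Proof of Theorem 3.* The marginal quantile functions of $P^0$ belong to $\mathcal C$, and projection onto $\mathcal C$ is nonexpansive. Hence $W_2(\widetilde P,P^0)\le e$. Under the hypothesis of (a), we also have $s(\widetilde P)\ge s_0$ and $\sigma(\widetilde P)\le\sigma(P^0)+\delta\le2\sigma(P^0)$. So $\delta\le\delta_0(\widetilde P)$, which proves (a).

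For (b), the triangle inequality gives
$$
\mathcal U_\delta(\widehat P)\subset\mathcal U_{\delta+e}(P^0)\subset\mathcal U_{\delta+2e}(\widehat P).
$$
Theorem 1(b), applied to the middle set, gives the first inequality. The second is weak duality. ∎
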